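\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assum}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\C}{\mathbb{C}}

\title{\LARGE \bf Event-Triggered versus Sampled-Data Source Seeking:\\ The Optimal Order of the Tracking Error in a Stirred Planar Field}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines, up to absolute constants, how closely a unicycle without position or heading measurements can track the peak of an unknown planar field that is carried by an unknown flow of speed at most $w$. Controllers are deterministic, both inputs are held for at least a time $\tau$, and the vehicle is faster than the flow by a large absolute factor. If the signal is monitored continuously and without noise, the optimal worst-case ultimate error is of order $w\tau$ over all continuous single-peak fields with compact superlevel sets, however strongly the flow distorts them. An explicit event-triggered controller attains this order from every initial pose. If readings must be at least $\sigma>0$ apart and $w>0$, no controller has a finite worst-case error over the same fields. For fields that remain smooth and satisfy a Polyak--{\L}ojasiewicz inequality with constant $\mu$ and condition number $\kappa\ge2$, and for noise bounded by $\delta$, the optimal error is of order $w\tau+\sqrt{\kappa}\,w\sigma+\sqrt{\delta/\mu}$. On this class, without noise and at equal dwell time, event-triggered control therefore improves on the best sampled-data control by a factor of order exactly $\sqrt\kappa$.
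\end{abstract}

\section{INTRODUCTION}

When a controller reaches its actuators through a network, every change of the input has a cost. Sampled-data control limits this cost by reading the sensor and updating the input at the same scheduled instants. Event-triggered (ET) control keeps watching the sensor while the input is held, and acts when a condition is met \cite{T:2007,HJT:2012}. Periodic ET control lies in between: it checks the condition with a period that may be much shorter than the time between updates \cite{HDT:2013}. The value of this extra monitoring has been a basic question of the field since the comparison for first-order stochastic systems in \cite{AB:1999}.

Source seeking control (SSC) steers a vehicle to the maximum of a signal that it can measure only at its own, unknown, location. The classical designs for the unicycle \cite{Z:2007,CK:2009} rest on extremum seeking \cite{KW:2000}, which also has sampled-data \cite{ZFO:2023} and ET \cite{AUT:2025} versions. Other designs use hybrid line searches \cite{MST:2008} or alternate scans and moves \cite{WS:2026}. Smooth time-varying fields are treated in \cite{MHS:2015}, with continuously acting feedback.

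Rodrigues, Oliveira and Krsti\'c introduced event-triggered source seeking control (ET-SSC) in \cite{ROK:2025}, with the stated aim of overcoming the limitations of sampled-data implementations. Their later design \cite{ROK:2026} has a positive dwell time and converges practically on anisotropic quadratic maps. In both papers the field is quadratic, and only a correction term is held while a sinusoidal probing input acts continuously. Neither paper bounds what a sampled-data controller can achieve. This leaves open whether ET-SSC can do something that no sampled-data controller can, and how large the gain is.

In this paper, we answer these questions for a planar single-peak field that is moved and deformed by an unknown flow of speed at most $w>0$. We consider deterministic controllers that hold both inputs for at least a time $\tau$, on a vehicle that is faster than the flow by a large absolute factor. Without noise, the best worst-case ultimate tracking error has the following order.
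\begin{center}
\small
\begin{tabular}{lcc}
\hline
 & condition & any continuous\\
 & number $\kappa\ge2$ & single-peak field\\
\hline
continuous monitoring & $w\tau$ & $w\tau$\\
samples at least $\tau$ apart & $\sqrt\kappa\,w\tau$ & $\infty$\\
\hline
\end{tabular}
\end{center}
The condition number is that of a smooth Polyak--{\L}ojasiewicz field, which need not be concave. Theorem~\ref{thm:minimax} gives the full law, for any spacing of the readings and with bounded noise. Its upper bounds come from one controller, which estimates no gradient and needs no averaging argument.

The controller drives two nested loops and tests whether the signal on the inner one reaches the largest value seen on the outer one. Each loop crosses itself transversally, so it remains a closed barrier in the frame of the moving medium. For the main lower bound, we place the source at the tip of a thin ridge and let the flow move the ridge out of the way of each sample.

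Locating a maximum by comparing values on separating sets is an old idea in static optimization. It appears in local search on graphs \cite{LTT:1989} and in the trapping of gradient flows \cite{BM:2020,HZ:2023}, which is applied to Polyak--{\L}ojasiewicz functions in \cite{OW:2026}. Thin ridges and valleys are the standard hard instances there \cite{V:1993,BM:2020,HZ:2023}. We borrow both ideas. Those works query a fixed function at known coordinates. What is added here is a test that survives arbitrary deformation at bounded speed, a ridge that evades the samples, and the resulting matching bounds for tracking.

\section{PROBLEM FORMULATION}

We identify the plane with $\C$. The vehicle has position $z$ and heading $\theta$, and obeys
\begin{align}
\frac{dz}{dt}(t)=v(t)e^{\ii\theta(t)}+d(t),\qquad \frac{d\theta}{dt}(t)=\omega(t). \label{eq:uni}
\end{align}
The inputs are the linear velocity $v$ and the angular velocity $\omega$, with $|v|\le\bar v$ for a given $\bar v\in(0,\infty]$. The unknown measurable drift satisfies $|d(t)|\le w$. It may, for instance, be the current that carries the field. Neither $z$ nor $\theta$ is measured.

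\subsection{Signal Field}

The field $Q(t,p)$, $p\in\C$, is unknown. We make the following assumptions about it.

\begin{assum}[Single peak]\label{as:peak}
The initial field $Q_0:\C\to\mathbb R$ is continuous and has exactly one local maximizer $z_0^*$, where non-strict local maximizers are counted. For each $p$, the set $\{Q_0\ge Q_0(p)\}$ is compact.
\end{assum}

\begin{assum}[Stirring]\label{as:flow}
There are homeomorphisms $\Phi_t$ of $\C$, with $\Phi_0$ the identity, such that for all $p$ and all $t,t'\ge0$,
\begin{align}
Q(t,\Phi_t(p))=Q_0(p),\quad |\Phi_t(p)-\Phi_{t'}(p)|\le w|t-t'|. \label{eq:flow}
\end{align}
\end{assum}

The source is $z^*(t)=\Phi_t(z_0^*)$, and the peak value $Q^*=Q_0(z_0^*)$ is constant. Assumption~\ref{as:flow} covers a rigidly moving source, and also a passive scalar advected without diffusion by any Lipschitz velocity field bounded by $w$. It places no bound on shear or stretching. The next assumption is used only where stated.

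\begin{assum}[Conditioning]\label{as:pl}
For every $t$, the map $Q(t,\cdot)$ has an $L$-Lipschitz gradient and satisfies the Polyak--{\L}ojasiewicz inequality \cite{KNS:2016}
\begin{align}
|\nabla Q(t,p)|^2\ge2\mu\,(Q^*-Q(t,p)),\quad\forall p, \label{eq:pl}
\end{align}
with $\mu>0$. The condition number is $\kappa=L/\mu$.
\end{assum}

The sensor output is $\hat Q(t)=Q(t,z(t))+\nu(t)$, where the noise $\nu$ is continuous and $|\nu(t)|\le\delta$.

\subsection{Admissible Controllers and Tracking Error}

\begin{definition}\label{def:adm}
Let $\tau>0$ and $\sigma\ge0$. A deterministic controller is $(\tau,\sigma)$-admissible if the following hold.
\begin{enumerate}
\item The pair $(v,\omega)$ is constant between update times $0=t_0<t_1<\cdots$, and $t_{k+1}-t_k\ge\tau$.
\item If $\sigma=0$, it reads $\hat Q$ at all times. If $\sigma>0$, it reads $\hat Q$ only at times $0=s_0<s_1<\cdots$, where $s_{n+1}\ge s_n+\sigma$ is chosen at time $s_n$.
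\item Its decisions up to time $t$ depend only on the clock and on the readings up to time $t$.
\end{enumerate}
\end{definition}

ET controllers have $\sigma=0$, and periodic ET controllers have $0<\sigma<\tau$. The case $\sigma=\tau$ contains all periodic, aperiodic and self-triggered sampled-data controllers with dwell time $\tau$. For a given class of fields, the optimal ultimate tracking error is
\begin{align}
E=\inf\ \sup\ \limsup_{t\to\infty}|z(t)-z^*(t)|. \label{eq:E}
\end{align}
The infimum is over $(\tau,\sigma)$-admissible controllers, which may know $\bar v$, $w$, $\delta$ and, under Assumption~\ref{as:pl}, $\mu$ and $L$. The supremum is over fields in the class, initial poses, drifts and noises.

\subsection{Linear Velocity $v(t)$ and Angular Velocity $\omega(t)$}

We now describe the proposed controller. Set
\begin{align}
h_0=2\tau+150\sqrt\kappa\,\sigma,\quad r_{\min}=10^4wh_0+300\sqrt{\delta/\mu}. \label{eq:par}
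\end{align}
The terms containing $\sigma$ or $\delta$ are omitted when that parameter is zero, so $\mu$ and $\kappa$ are not needed if $\sigma=\delta=0$.

The controller works in rounds. Round $j$ starts at time $T_j$, with $T_0=0$, and has a scale $r=r_j$. The initial scale is any positive $r_0\ge r_{\min}$. During the round, let
\begin{align}
h=\max\{h_0,\,3r/\bar v\}. \label{eq:h}
\end{align}
If $\sigma>0$, we round $h$ up to an even multiple of $\sigma$ and take readings at all multiples of $\sigma$. The \emph{nominal path} of the round is the solution of (\ref{eq:uni}) with $d=0$ that starts from the true pose at $T_j$. The controller can compute it relative to that pose.

A round consists of at most four \emph{tests}. A test begins with nine half-turns, each of duration $h$, with held inputs
\begin{gather}
\omega=\frac{\pi}{h},\qquad v=\frac{\pi}{h}\,\frac{\ell_l\,r}{100},\qquad l=1,\dots,9, \label{eq:inputs}\\
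(\ell_1,\dots,\ell_9)=(76,84,86,84,78,76,78,76,2). \nonumber
\end{gather}
A tenth hold, with $v=0$ and $\omega=\pi/h$, lasts $h/2$.

The \emph{center} of the test is $c=z+0.7\,r\,\ii e^{\ii\theta}$, where $(z,\theta)$ is the nominal pose at its start. The nominal half-turns end on the line through $c$ and $z$. In units of $r/100$ and with origin $c$, their endpoints are
\begin{multline}
70\to-82\to86\to-86\to82\\ \to-74\to78\to-78\to74\to70. \label{eq:ends}
\end{multline}
Holds 2--4 form the \emph{outer ring}, and holds 6--8 form the \emph{inner ring}. Each ring includes its initial and final instants. A complete test restores the nominal position and turns the heading by $3\pi/2$ modulo $2\pi$.

\subsection{Event-Triggered Control Design}

Let $M$ be the largest reading on the outer ring of the current test, as stored by a peak detector, and define
\begin{align}
\Xi(t)=M-\hat Q(t). \label{eq:Xi}
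\end{align}

\begin{definition}[Triggering Condition]\label{def:trig}
An event occurs at the first reading time $t_e$ on the inner ring at which $\Xi(t_e)\le0$. The controller acts as follows.
\begin{enumerate}
\item Suppose an event occurs, and let $t_k$ be the start of the earliest inner-ring hold that contains $t_e$. The test is abandoned at
\begin{align}
t_{k+1}=\max\{t_e,\,t_k+\tau\}, \label{eq:next}
\end{align}
rounded up to a multiple of $\sigma$ if $\sigma>0$. With $(z,\theta)$ the nominal pose at $t_{k+1}$, write $(c-z)e^{-\ii\theta}=\ell e^{\ii\alpha}$, where $\ell>0$ and $0<\alpha<\pi$. The inputs
\begin{align}
v=\frac{\alpha\ell}{h\sin\alpha},\qquad\omega=\frac{2\alpha}{h} \label{eq:return}
\end{align}
are held for a time $h$, which brings the nominal path to $c$. The round ends, and $r_{j+1}=\max\{0.9\,r_j,r_{\min}\}$.
\item If four consecutive tests finish without an event, the round ends, and $r_{j+1}=2r_j$.
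\end{enumerate}
\end{definition}

The signal enters only through the comparison (\ref{eq:Xi}). Every round restarts from the true pose, so dead-reckoning errors do not accumulate. If $\sigma>0$, all updates fall on sampling instants. For $\sigma=\tau$, the design is thus an ordinary periodic sampled-data controller.

\section{STABILITY ANALYSIS}

Throughout, $C$ and $c_0$ denote positive absolute constants, whose values may change from line to line. Theorem~\ref{thm:upper} states the global convergence of the closed-loop system.

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{as:peak} and~\ref{as:flow} hold, and let $\bar v\ge3\cdot10^4w$. Suppose that either $\sigma=\delta=0$ or Assumption~\ref{as:pl} holds. Then the controller of Definition~\ref{def:trig} is $(\tau,\sigma)$-admissible, which precludes Zeno behavior. For any initial pose, set $R=\max\{r_0,4|z(0)-z^*(0)|\}$. There is an integer $0\le j_0\le\log_2(R/r_0)$ such that
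\begin{align}
|z(t)-z^*(t)|\le3\max\big\{0.9^{\max\{j-j_0,0\}}R,\ r_{\min}\big\} \label{eq:bound}
\end{align}
for all $j$ and all $t\in[T_j,T_{j+1}]$. For any positive $\varepsilon\in[3r_{\min},R]$, the error remains at most $\varepsilon$ after at most $CN$ updates and a time $C(h_0N+R/\bar v)$, where $N=1+\ln(R/r_0)+\ln(R/\varepsilon)$.
\end{theorem}
\textit{Proof:} See Appendix I. \hfill$\square$

\medskip
Theorem~\ref{thm:minimax} is the main result. It shows that no admissible controller improves on the ultimate bound in (\ref{eq:bound}) by more than a constant factor.

\begin{theorem}\label{thm:minimax}
Let $\tau>0$ and $\bar v\ge3\cdot10^4w$, and let $E$ be given by (\ref{eq:E}).
\begin{enumerate}
\item[(a)] Over all fields satisfying Assumptions~\ref{as:peak} and~\ref{as:flow}, with $\sigma=\delta=0$,
\begin{align}
w\tau\le E\le6\cdot10^4\,w\tau. \label{eq:a}
\end{align}
\item[(b)] Over the same fields, $E=\infty$ whenever $\sigma>0$ and $w>0$, even if $\delta=0$.
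\item[(c)] Over all fields satisfying Assumptions~\ref{as:peak}--\ref{as:pl} with given $\mu$ and $\kappa\ge2$, and for all $\sigma,\delta\ge0$,
\begin{align}
c_0\,\mathcal E\le E\le C\,\mathcal E,\quad \mathcal E=w\tau+\sqrt\kappa\,w\sigma+\sqrt{\frac\delta\mu}. \label{eq:c}
\end{align}
\end{enumerate}
The lower bounds hold already for zero drift and area-preserving flows. Part (b) and the bound $E\ge c_0\sqrt\kappa\,w\sigma$ remain true if the inputs may vary continuously and each sample also returns the exact pose and gradient.
\end{theorem}
\textit{Proof:} See Appendix II. \hfill$\square$

\medskip
The three terms of $\mathcal E$ are the costs of holding the inputs, of sampling the sensor, and of noise. For $w>0$ and $\delta=0$, comparing $\sigma=0$ with $\sigma=\tau$ gives the factor $\sqrt\kappa$. The advantage of ET-SSC thus comes from monitoring between updates, and it is only a constant factor when $\kappa$ is bounded. Formula (\ref{eq:c}) also gives a design rule: a periodic ET implementation matches the order of continuous monitoring exactly when $\sigma=\mathcal O(\tau/\sqrt\kappa)$.

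\section{ILLUSTRATIVE EXAMPLE}

We report no simulations. The following computation shows why Assumption~\ref{as:pl} should not be taken for granted. Let the round field $Q_0(p)=-\frac12|p-1|^2$ be stirred by the steady vortex
\begin{align}
\Phi_t(p)=p\exp\left(\frac{2\ii wt}{1+|p|^2}\right),
\end{align}
whose speed is $2w|p|/(1+|p|^2)\le w$. The source is $z^*(t)=e^{\ii wt}$. Up to a rotation, the Jacobian of $\Phi_t$ at $p=1$ is a shear with parameter $-wt$. It has determinant one and squared norm at least $1+w^2t^2$. Hence the Hessian of $Q(t,\cdot)$ at the source has condition number at least $(1+w^2t^2)^2$.

For $w>0$, no fixed $\kappa$ describes this field for all time. Theorem~\ref{thm:upper} with $\sigma=\delta=0$ still applies, and its ultimate bound is the same as for a field that keeps its shape.

\section{CONCLUSIONS}

This paper found the optimal order of the worst-case tracking error for deterministic source seeking with held inputs in a stirred planar single-peak field, for a sufficiently fast vehicle. With continuous noise-free monitoring, the order does not depend on the shape of the field. With sampling, it grows as the square root of the condition number.

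The constants are large and were not optimized, so the results are scaling laws and not tuning recommendations. The lower bounds concern minimum spacings of updates and readings, and we did not treat constraints on average rates or randomized controllers. Other open questions are the smallest sufficient ratio $\bar v/w$, fields that diffuse as they are carried, and three-dimensional motion, where a loop no longer separates space.

\section*{Appendix I:\\ Proof of Theorem~\ref{thm:upper}}

The proof has three parts: avoidance of Zeno behavior, correctness of a test, and stability analysis. A compact set $K$ \emph{separates} two points if they lie in different components of $\C\setminus K$.

\subsection{Avoidance of Zeno Behavior}

Since $h\ge2\tau$, every complete hold lasts at least $\tau$. By (\ref{eq:next}), so does an interrupted hold, and it ends no later than scheduled. A round contains at most $40$ holds and lasts at most $38h$.

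Each half-turn of the inner ring has radius at least $0.76r$, and its center is within $0.02r$ of $c$. Thus, in (\ref{eq:return}), $\ell\le0.78r$ and $|\alpha-\pi/2|\le\arcsin(2/76)<0.03$. The arc (\ref{eq:return}) has radius $\ell/(2\sin\alpha)\le0.4r$ and turns through $2\alpha$. Its chord has length $\ell$ and makes the angle $\alpha$ with the initial heading, so the arc ends at $c$.

In every hold, $0\le v\le0.86\pi r/h\le\bar v$, which proves admissibility. The nominal path stays within $0.86r$ of the current center, hence within $1.56r$ of $z(T_j)$.

Rounding increases $h$ by less than $2\sigma\le h_0/75$. Since $r\ge10^4wh_0$ and $\bar v\ge3\cdot10^4w$, we obtain
\begin{align}
wh\le1.02\cdot10^{-4}\,r,\qquad 2w\cdot38h<r/100. \label{eq:budget}
\end{align}

\subsection{Correctness of a Test}

Fix a round and write $T=T_j$, $f=Q(T,\cdot)$ and $z^*=z^*(T)$. The function $f$ inherits Assumption~\ref{as:peak}. Define the \emph{material path}
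\begin{align}
\tilde z(t)=\Phi_T\big(\Phi_t^{-1}(z(t))\big),\quad\text{so that } Q(t,z(t))=f(\tilde z(t)). \label{eq:material}
\end{align}
This path is continuous. Indeed, by (\ref{eq:flow}), the point $\Phi_t(\Phi_{t'}^{-1}(z(t')))$ is within $w|t-t'|$ of $z(t')$. It therefore tends to $z(t)$ as $t'\to t$, and $\Phi_T\circ\Phi_t^{-1}$ is continuous.

By (\ref{eq:flow}), $|\tilde z(t)-z(t)|\le w(t-T)$. By (\ref{eq:uni}), $z(t)$ is within $w(t-T)$ of the nominal path. So (\ref{eq:budget}) shows that the material path stays at distance less than $r/100$ from the nominal path throughout the round.

\begin{lemma}\label{lem:ring}
Measure lengths in units of $r/100$. Let $a=74$ for the inner ring and $a=82$ for the outer ring. During a ring, the material path lies in $\{a-1<|p-c|<a+5\}$. If the ring is completed, the trace of the material path separates every point with $|p-c|\le a-1$ from every point with $|p-c|\ge a+5$.
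\end{lemma}

\begin{proof}
Put the origin at $c$. By (\ref{eq:ends}), after a rotation the nominal ring consists of the arcs
\begin{gather*}
S_1(\varphi)=-2+(a+2)e^{\ii\varphi},\quad S_2(\varphi)=-(a+4)e^{\ii\varphi},\\
S_3(\varphi)=2+(a+2)e^{\ii\varphi},\qquad\varphi\in[0,\pi].
\end{gather*}
They lie in $\{a\le|p|\le a+4\}$, which gives the first claim. Let $\tilde S_l$ be the corresponding material arcs, so that $|\tilde S_l-S_l|<1$.

Consider $G(\varphi,\varphi')=S_1(\varphi)-S_3(\varphi')$ on $[0,\pi]^2$. Its only zero has $\cos\varphi=2/(a+2)$ and $\varphi'=\pi-\varphi$, and the Jacobian is nonsingular there. So $G$ has Brouwer degree $\pm1$ at $0$. Each endpoint of $S_1$ is at distance $4$ from the circle that carries $S_3$, and conversely. Thus $|G|\ge4$ on the boundary of the square. The map $\tilde S_1(\varphi)-\tilde S_3(\varphi')$ differs from $G$ by less than $2$. By homotopy invariance of the degree, it has a zero $(\varphi,\varphi')$.

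The material path from $\tilde S_1(\varphi)$ to $\tilde S_3(\varphi')$ is therefore a closed loop. Along the corresponding nominal path, the argument increases by $2\pi+\arg S_3(\varphi')-\arg S_1(\varphi)$, with both arguments in $[0,\pi]$. Since $|S_3(\varphi')-S_1(\varphi)|<2$, this is within $\arcsin(2/74)$ of $2\pi$. Passing to the material path changes the increase by at most $2\arcsin(1/74)$. Hence the loop has winding number one about the origin.

The winding number is constant on components of the complement of the loop. It equals one on $\{|p|\le a-1\}$ and zero on $\{|p|\ge a+5\}$, which gives the second claim.
\end{proof}

Under Assumption~\ref{as:pl}, set $\rho(t,p)=\sqrt{2(Q^*-Q(t,p))}$. Smoothness gives $Q^*\ge Q(t,p+\nabla Q/L)\ge Q(t,p)+|\nabla Q|^2/(2L)$. Together with (\ref{eq:pl}), this yields
\begin{align}
\sqrt\mu\le|\nabla\rho(t,p)|\le\sqrt L,\qquad p\ne z^*(t). \label{eq:slope}
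\end{align}
In particular, $\rho(t,\cdot)$ is $\sqrt L$-Lipschitz.

\begin{lemma}\label{lem:max}
If a compact set $K$ separates $q$ from $z^*$, then $\max_Kf>f(q)$. Under Assumption~\ref{as:pl}, moreover,
\begin{align}
\min_{K}\rho(T,\cdot)\le\rho(T,q)-\sqrt\mu\,\operatorname{dist}(q,K). \label{eq:gain}
\end{align}
\end{lemma}

\begin{proof}
Let $U$ be the component of $\C\setminus K$ that contains $q$. It is open, $z^*\notin U$, and $\partial U\subset K$. Since $\{f\ge f(q)\}$ is compact, $f$ attains its maximum over $\overline U$. A maximizer in $U$ would be a second local maximizer of $f$. So the maximum is attained on $K$ and is not attained at $q$.

For (\ref{eq:gain}), take $0<\lambda<\sqrt\mu$. The function $\rho(T,p)+\lambda|p-q|$ is continuous and tends to infinity with $|p|$, so it has a minimizer $p$ on $\overline U$. By (\ref{eq:slope}), at any point of $U$ it decreases in the direction $-\nabla\rho$. Hence $p\in K$, and $\rho(T,p)+\lambda\operatorname{dist}(q,K)\le\rho(T,q)$. Now let $\lambda\to\sqrt\mu$.
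\end{proof}

\begin{lemma}\label{lem:compare}
Let $K$ be the material trace of a completed ring, and let $t'$ be a time on the other ring of the same test. If $K$ separates $\tilde z(t')$ from $z^*$, then some reading on the completed ring is strictly larger than $\hat Q(t')$.
\end{lemma}

\begin{proof}
If $\sigma=\delta=0$, this follows from Lemma~\ref{lem:max} and (\ref{eq:material}). Otherwise Assumption~\ref{as:pl} holds. Write $\rho[t]=\rho(t,z(t))=\rho(T,\tilde z(t))$. By Lemma~\ref{lem:ring}, $\operatorname{dist}(\tilde z(t'),K)\ge r/50$. By (\ref{eq:gain}), there is a time $t''$ on the completed ring with
\begin{align*}
\rho[t'']\le\rho[t']-\sqrt\mu\,r/50.
\end{align*}
A reading is taken on that ring at some time $s$ with $|s-t''|\le\sigma/2$. We have $\rho[s]=\rho(t'',p)$ for $p=\Phi_{t''}(\Phi_s^{-1}(z(s)))$. By (\ref{eq:uni}), (\ref{eq:flow}), (\ref{eq:budget}) and $h\ge150\sqrt\kappa\,\sigma$,
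\begin{align*}
|p-z(t'')|\le\Big(\frac{0.86\pi r}{h}+2w\Big)\frac\sigma2\le\frac{3r\sigma}{2h}\le\frac{r}{100\sqrt\kappa}.
\end{align*}
Since $\rho(t'',\cdot)$ is $\sqrt L$-Lipschitz, $\rho[s]\le\rho[t']-\sqrt\mu\,r/100$. Therefore
\begin{align*}
Q(s,z(s))-Q(t',z(t'))&=\tfrac12\big(\rho[t']^2-\rho[s]^2\big)\\
&\ge\tfrac12\big(\rho[t']-\rho[s]\big)^2\ge\frac{\mu r^2}{2\cdot10^4}.
\end{align*}
This exceeds $2\delta$, because $r>0$ and $r\ge300\sqrt{\delta/\mu}$.
\end{proof}

We can now read off the outcome of a test with center $c$.
\begin{enumerate}
\item[(T1)] \emph{If $|z^*-c|\ge0.87r$, no event occurs.} The outer ring is always completed. By Lemma~\ref{lem:ring}, it separates from $z^*$ each point visited on the inner ring. Lemma~\ref{lem:compare} gives $\Xi>0$ there.
\item[(T2)] \emph{If $|z^*-c|\le0.73r$, an event occurs.} Otherwise the inner ring is completed, and it separates from $z^*$ the point at which $M$ was read. By Lemma~\ref{lem:compare}, some reading on it exceeds $M$, a contradiction.
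\end{enumerate}

\subsection{Stability Analysis}

Let $D_j=|z(T_j)-z^*(T_j)|$. By (\ref{eq:budget}), the effect of the drift and the displacement of the source add up to less than $r_j/100$ during round $j$. This has three consequences:
\begin{gather}
|z(t)-z^*(t)|\le D_j+2r_j\quad\text{on }[T_j,T_{j+1}], \label{eq:during}\\
D_{j+1}\le0.88\,r_j\le r_{j+1}\quad\text{if an event occurs}, \label{eq:yes}\\
D_{j+1}\le D_j+r_j/100\quad\text{if no event occurs}. \label{eq:no}
\end{gather}
For (\ref{eq:yes}) we used (T1) and the fact that the nominal path ends at $c$. For (\ref{eq:no}) we used that it ends at $z(T_j)$.

Next, \emph{an event occurs in round $j$ whenever $D_j\le r_j$.} The four test centers lie at distance $0.7r_j$ from $z(T_j)$, in directions spaced by $\pi/2$. One of these directions is within $\pi/4$ of that of the source. With $\xi=D_j/r_j\in[0,1]$, the corresponding center $c$ satisfies
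\begin{align*}
|z^*(T_j)-c|^2/r_j^2\le\xi^2+0.49-0.7\sqrt2\,\xi<0.73^2.
\end{align*}
The last inequality follows by convexity from the cases $\xi=0$ and $\xi=1$. By (T2), an event occurs in that test, unless one has occurred earlier in the round.

Until the first event, $r_j=2^jr_0$, and (\ref{eq:no}) gives $D_j\le D_0+r_j/100$. Thus $D_j\le r_j$ as soon as $r_j\ge2D_0$. The first round with an event, $j_0$, therefore has $r_{j_0}\le R$ and $j_0\le\log_2(R/r_0)$. For $j\le j_0$, (\ref{eq:during}) bounds the error by $D_0+2.01R\le3R$.

By (\ref{eq:yes}) and induction, every round $j>j_0$ has $D_j\le r_j$ and contains an event. Hence $r_j=\max\{0.9^{j-j_0}r_{j_0},r_{\min}\}$, and (\ref{eq:during}) bounds the error by $3r_j$. This proves (\ref{eq:bound}).

Finally, the error is at most $\varepsilon$ from round
\begin{align*}
J=j_0+\lceil\ln(3R/\varepsilon)/\ln(10/9)\rceil\le CN
\end{align*}
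onward. For $j_0\le j<J$ we have $0.9^{j-j_0}R>\varepsilon/3\ge r_{\min}$, so $r_j\le0.9^{j-j_0}R$. Thus $\sum_{j<J}r_j\le11R$. Round $j$ has at most $40$ updates and lasts at most $39(h_0+3r_j/\bar v)$. Summing over $j<J$ completes the proof. \hfill$\square$

\section*{Appendix II:\\ Proof of Theorem~\ref{thm:minimax}}
\setcounter{subsection}{0}

Theorem~\ref{thm:upper} gives $E\le3r_{\min}$, which proves the upper bounds in (a) and (c). For the lower bounds, fix an admissible controller and an initial pose, and take $d=0$. We treat the three terms of $\mathcal E$ separately. The noise is zero except in part B, and we write $p=x+\ii y$.

\subsection{Cost of Holding the Inputs}

Let $Q(t,p)=-\frac\mu2|p-z^*(t)|^2$, with any $\mu>0$ in case (a). The flow is a translation, and we define $z^*$ inductively.

At an update time $t_k$, the point $z(t_k+\tau)$ is already determined. During $[t_k,t_k+\tau]$, move the source straight away from this point at speed $w$. Then keep it at rest until the next update. The error at $t_k+\tau$ is at least $w\tau$.

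If there are infinitely many updates, the ultimate error is at least $w\tau$. If $t_k$ is the last update, the source is eventually at rest. The vehicle then either escapes along a line or returns to $z(t_k+\tau)$ at arbitrarily large times. In all cases the ultimate error is at least $w\tau$, which completes the proof of (a).

If $\sigma>0$, we may assume that there are infinitely many samples, since ignored samples can be added. The point $z(s_n+\sigma)$ is determined at time $s_n$, whether or not the inputs are held. The same construction therefore also gives
\begin{align}
E\ge w\sigma. \label{eq:wsigma}
\end{align}

\subsection{Cost of Noise}

Let $\delta>0$ and $a=\sqrt{\delta/\mu}$. Consider the static fields
\begin{align*}
Q^\pm(p)=-\tfrac34\mu|p|^2\pm\tfrac12\delta\sin(x/a).
\end{align*}
Their Hessian eigenvalues lie in $[-2\mu,-\mu]$, so they satisfy Assumptions~\ref{as:peak}--\ref{as:pl} for $\kappa\ge2$. Their sources are $\pm\xi a$, where $3\xi=\cos\xi$, and hence $\xi>0.3$.

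Admissible noises cancel the sine terms along the trajectory. The readings, and therefore the trajectories, are then the same for both fields. For one of them the ultimate error is at least $0.3\sqrt{\delta/\mu}$.

\subsection{A Field with a Thin Ridge}

Fix a smooth function $\eta:\mathbb R\to[0,1]$ that equals $1$ on $[-1,6]$, vanishes outside $(-2,7)$, and is monotone on the two remaining intervals. Fix also a smooth nonincreasing $\eta_1$ that equals $1$ for $x\le1$ and $0$ for $x\ge2$. For a real number $m\ge3$, define
\begin{gather}
A(x)=(5x+10)\eta(x),\quad b(x)=\tfrac1m+\big(1-\tfrac1m\big)\eta_1(x),\nonumber\\
g(u)=\max\{1-u^2,0\}^2,\nonumber\\
F(p)=-\tfrac12|p|^2+A(x)\,g\big(y/b(x)\big). \label{eq:F}
\end{gather}
We call the last term the \emph{ridge}. It is wide near the origin and has half-width $1/m$ for $x\ge2$. Its support lies in $\{|p|<8\}$, and the part of the support with $|p|\ge4$ lies in the sector $\{|\arg p|\le1/m\}$.

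\begin{lemma}\label{lem:ridge}
The function $F$ satisfies Assumption~\ref{as:peak}, with maximizer $p=5$. Its gradient is $Cm^2$-Lipschitz, and $|\nabla F|^2\ge c_0(F(5)-F)$, with constants independent of $m$.
\end{lemma}

\begin{proof}
The function $g$ has a Lipschitz derivative and vanishes for $|u|\ge1$. Also $1/m\le b\le1$, and $b'$, $b''$ are bounded uniformly in $m$. The smoothness bound follows from the chain rule.

Note that $A\ge0$, that $A'\ge0$ for $x\le-1$, and that $A'\le5$ for $x\ge6$. On $[-1,6]$ we have $A\ge5$ and $A'=5$. So $H(x)=A(x)-x^2/2$ increases strictly for $x<5$ and decreases strictly for $x>5$, and $H''$ is bounded. Write $u=y/b(x)$ and $g=g(u)$. Then
\begin{align}
F(5)-F(p)&=H(5)-H(x)+\tfrac12y^2+A(1-g)\nonumber\\
&\le C\big((x-5)^2+y^2+(1-g)\big). \label{eq:gap}
\end{align}
The first line shows that $5$ is the unique global maximizer.

Since $g'(u)=-4u\sqrt g$, the two terms of $\partial_yF=-y+Ag'/b$ have the same sign. Hence
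\begin{align*}
|\partial_yF|=|y|+4A|u|\sqrt g/b.
\end{align*}
Moreover $\partial_xF=A'g-x-ub'Ag'/b$. The last term vanishes for $|u|\ge1$, so it is at most $|b'||\partial_yF|$ in absolute value. Therefore
\begin{align}
W:=|A'g-x|+|y|+A|u|\sqrt g\le C|\nabla F|. \label{eq:W}
\end{align}
We claim that $|x-5|+\sqrt{1-g}\le14W$. There are three cases.
\begin{itemize}
\item Let $x\notin[-1,6]$. If $x<-1$, then $W\ge|x|\ge(|x-5|+1)/7$. If $x>6$, then $W\ge x-5\ge(|x-5|+1)/2$.
\item Let $x\in[-1,6]$ and $g\ge1/10$. Since $1-g\le2u^2$, we have $\sqrt{1-g}\le\sqrt{20}\,|u|\sqrt g\le W$. Also $|x-5|\le|5g-x|+5(1-g)\le6W$.
\item Let $x\in[-1,6]$ and $g<1/10$. If $x\ge1$, then $x-5g>1/2$. If $|x|\le1$, then $b=1$, and $g(1/2)=9/16$ forces $|y|>1/2$. So $W\ge1/2$, while the left-hand side of the claim is at most $7$.
\end{itemize}
The claim, (\ref{eq:gap}) and (\ref{eq:W}) give the gradient inequality. It implies that $5$ is the only critical point, and hence the only local maximizer. The superlevel sets are compact because the ridge is bounded.
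\end{proof}

We deform $F$ by twists. Fix smooth functions $\chi,\psi:[0,\infty)\to[0,1]$ such that $\chi=1$ on $[0,8]$, $\chi=0$ on $[9,\infty)$, $\psi=0$ on $[0,4]$, and $\psi=1$ on $[5,\infty)$. For $|\zeta|,|\beta|\le1$, let
\begin{gather}
\Psi_{\zeta,\beta}(p)=p\exp\Big(\ii\,\chi(|p|)\big(\zeta+\beta\psi(|p|)\big)\Big), \label{eq:twist}\\
F_{\zeta,\beta}=F\circ\Psi_{\zeta,\beta}^{-1}. \nonumber
\end{gather}
The twist preserves area and $|p|$. Its inverse is $\Psi_{-\zeta,-\beta}$, it is the identity for $|p|\ge9$, and its first two derivatives are uniformly bounded. Also $|\nabla F|\le Cm$ on $\{|p|\le9\}$.

By Lemma~\ref{lem:ridge} and the chain rule, there are absolute constants $\mu_0,L_0>0$ such that every $F_{\zeta,\beta}$ satisfies Assumption~\ref{as:pl} with constants $\mu_0$ and $L_0m^2$. Its maximizer is $5e^{\ii(\zeta+\beta)}$. Two further properties will be used.
\begin{enumerate}
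\item[(P1)] At a point with $|p|\le4$, the value and gradient of $F_{\zeta,\beta}$ do not depend on $\beta$.
\item[(P2)] If $|p|>4$, then for every $\beta$ there is $\zeta\in\{0,3/m\}$ such that $F_{\zeta,\beta}$ coincides with $-\frac12|\cdot|^2$ near $p$.
\end{enumerate}
Property (P1) holds because $\psi$ and $\psi'$ vanish on $[0,4]$. For (P2), recall that the twist leaves $-\frac12|p|^2$ unchanged. A point with $|p|>4$ lies in the support of the twisted ridge only if $|p|<8$ and $\arg p-\beta\psi(|p|)-\zeta$ is within $1/m$ of a multiple of $2\pi$. This cannot hold for both values of $\zeta$.

\subsection{Cost of Sampling}

Let $\sigma>0$, $w>0$ and $m\ge3$. Set
\begin{align*}
\Lambda=\frac{mw\sigma}{36},\qquad\beta(t)=\min\Big\{\frac{t}{m\sigma},1\Big\}.
\end{align*}
We construct two moving fields
\begin{align}
Q^\pm(t,p)=\frac{\mu\Lambda^2}{\mu_0}\,F_{\zeta^\pm(t),\,\pm\beta(t)}(p/\Lambda) \label{eq:pair}
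\end{align}
that produce identical samples. The functions $\zeta^\pm$ take values in $\{0,3/m\}$ at the sampling times, are linear in between, and vanish at $s_0=0$. In particular, the two initial fields are equal.

Suppose that the samples at $s_0,\dots,s_n$ agree. Then the next sampling time $s_{n+1}$ and the trajectory up to that time are determined, and they are the same for both fields. Put $p=z(s_{n+1})/\Lambda$.
\begin{itemize}
\item If $|p|\le4$, set $\zeta^+(s_{n+1})=\zeta^-(s_{n+1})=0$. By (P1), the next samples agree.
\item If $|p|>4$, choose $\zeta^+(s_{n+1})$ and $\zeta^-(s_{n+1})$ separately by (P2). Both samples then see only the paraboloid, so they agree.
\end{itemize}
In each case the gradients and poses agree as well. By induction, the vehicle follows the same trajectory in both fields for all time. We have not used that the inputs are held.

The fields (\ref{eq:pair}) are carried by the flows $\Phi^\pm_t(p)=\Lambda\Psi_{\zeta^\pm(t),\pm\beta(t)}(p/\Lambda)$. Since $s_{n+1}-s_n\ge\sigma$, their speeds are at most
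\begin{align*}
9\Lambda\big(|\dot\zeta^\pm|+|\dot\beta|\big)\le9\Lambda\Big(\frac3{m\sigma}+\frac1{m\sigma}\Big)=w.
\end{align*}
Thus Assumptions~\ref{as:peak} and~\ref{as:flow} hold. Assumption~\ref{as:pl} holds with constants $\mu$ and $\mu L_0m^2/\mu_0$.

For $t\ge m\sigma$, the two sources are $5\Lambda e^{\ii(\zeta^\pm(t)\pm1)}$. Their arguments differ by a number in $[1,3]$, so they are at least $10\Lambda\sin(1/2)>4\Lambda$ apart. At each such time the vehicle is more than $2\Lambda$ from one of them. Hence, for at least one of the two fields,
\begin{align}
\limsup_{t\to\infty}|z(t)-z^*(t)|\ge2\Lambda=\frac{mw\sigma}{18}. \label{eq:final}
\end{align}

Without Assumption~\ref{as:pl}, $m$ is arbitrary, and (\ref{eq:final}) proves (b). For (c), take $m=\sqrt{\kappa\mu_0/L_0}$ if this number is at least $3$. Otherwise $\kappa$ is bounded by an absolute constant, and we use (\ref{eq:wsigma}). In both cases $E\ge c_0\sqrt\kappa\,w\sigma$, which is trivially true if $w\sigma=0$. Combining this with parts A and B,
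\begin{align*}
E\ge\max\big\{w\tau,\ c_0\sqrt\kappa\,w\sigma,\ 0.3\sqrt{\delta/\mu}\big\}.
\end{align*}
This gives the lower bound in (\ref{eq:c}). All the flows used are translations or twists, so they preserve area. \hfill$\square$

\end{document}
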